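# Bayes Factor Limits Without the Variance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent and identically distributed data, Walker, Damien, and Lenk showed that the normalized log Bayes factor converges almost surely to the difference of two minimal Kullback–Leibler divergences. They assumed a lower bound on the divergence of the predictive densities and a variance condition. We determine what is needed when the two minimal divergences are finite. An averaged form of the first assumption is necessary and sufficient for each normalized log marginal likelihood to reach its expected limit in mean. A series test is necessary and sufficient for it to do so almost surely. The variance condition cannot simply be deleted from the almost sure statement, but it can be replaced by rates of order $1/\log n$ for the predictive bound and the prior mass. For rates $(\log n)^{-a}$ with $0<a<1$, the marginal likelihood is guaranteed the fraction $a$ of its exponential rate of decay, and this fraction is best possible.

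## 1. INTRODUCTION

A standard argument for priors with large support is that the Bayes factor eventually selects the model that comes closest to the true density. Walker, Damien, and Lenk (2004), henceforth WDL, made this precise. Let $X_1,X_2,\ldots$ be independent with density $f_0$, let $\Pi$ be a prior on densities, and put
$$
I_n=\int\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}\,\Pi(df),\qquad D(f)=\int f_0\log\frac{f_0}{f}.
$$
Let $\delta$ be the essential infimum of $D$ under $\Pi$. We assume throughout that $\delta<\infty$. The prior has the Kullback–Leibler property at $f_0$ when $\delta=0$. Write $D_n=D(\hat f_n)$, where $\hat f_n$ is the predictive density after $n$ observations. Theorem 1 of WDL assumes that each of two priors satisfies
$$
\liminf_n D_n\ge\delta\quad\text{a.s.},\tag{W1}
$$
$$
\sum_n n^{-2}\operatorname{var}\{\log(I_n/I_{n-1})\}<\infty.\tag{W2}
$$
It concludes that the Bayes factor $B_n=I_{1n}/I_{2n}$ satisfies $n^{-1}\log B_n\to\delta_2-\delta_1$ a.s.

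The proof is a strong law for martingales, and the method has been reused since (see, e.g., Walker 2004; Maitra and Bhattacharya 2015; Dixit and Martin 2023). A second line of work places conditions on the likelihood. Chatterjee, Maitra, and Bhattacharya (2020) use the sieve assumptions of Shalizi (2009) and allow dependent data. Mildner (2026) gives conditions on the prior mass of likelihood deviations for general Gibbs posteriors. Flynn, Larsson, and Ramdas (2027) obtain the growth rate of general mixtures under conditions of the type introduced by Berk (1966). All of these conditions are sufficient ones. To our knowledge, it has not been determined how much of (W1) and (W2) is needed.

The martingale argument makes no use of the symmetry of $I_n$ in the observations. By using it, we obtain the following results.

1. For every prior, a series test identifies the almost sure upper limit of $n^{-1}\log I_n$. This gives a necessary and sufficient condition for $n^{-1}\log I_n\to-\delta$ a.s. (Theorem 1).

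2. Condition (W1) can be weakened to a condition on expected averages, which is necessary and sufficient for convergence to $-\delta$ in mean. No variance condition is involved (Theorem 2).

3. Suppose that the averaged condition holds, and that either the normalized variances, or else the predictive shortfall and a prior mass index, are of order $(\log n)^{-a}$ with $0<a\le1$. Then all limit points of $n^{-1}\log I_n$ lie in $[-\delta,-a\delta]$ a.s. This is a case of Theorem 2, our main result, which contains the theorem of WDL.

4. Under (W2) alone, the almost sure upper and lower limits of $n^{-1}\log I_n$ are those of its expectation (Theorem 3).

5. The bound $-a\delta$ is attained for every $0<a<1$, even under (W1). When (W2) is dropped for the rival, a prior with the Kullback–Leibler property at $f_0$ can lose infinitely often to a rival that has $\delta>0$ and satisfies (W1) (Theorem 4).

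We use the following notation. Probabilities refer to sampling from $f_0$, $I_0=1$, and $\mathcal F_n=\sigma(X_1,\ldots,X_n)$. An event in $\mathcal F_n$ is *symmetric* if it is invariant under permutations of $X_1,\ldots,X_n$. Put
$$
\bar D_n=\frac1n\sum_{i=0}^{n-1}D_i,\qquad d_n=\mathrm E\bar D_n,\qquad v_n=\frac1n\,\mathrm E\operatorname{var}\{\log(I_n/I_{n-1})\mid\mathcal F_{n-1}\},
$$
$$
\rho_n=-\frac1n\log\int e^{-n\{D(f)-\delta\}}\,\Pi(df).
$$
The last quantity is an index of resolvability (Barron 1998), measured from $\delta$. For every $\varepsilon>0$,
$$
0\le\rho_n\le\varepsilon-n^{-1}\log\Pi\{D\le\delta+\varepsilon\},\tag{1}
$$
so $\rho_n\to0$ for every prior.

## 2. MARGINAL LIKELIHOODS

We begin with two standard bounds. Since $I_n$ is a nonnegative supermartingale, it is bounded a.s., and $P(\sup_{n\ge N}I_n>N^2I_N)\le N^{-2}$. Hence a.s., for all large $N$,
$$
\log I_n\le\log I_N+2\log N\qquad\text{for all }n\ge N.\tag{2}
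$$

For a bound in the other direction, let $Q_n$ have density $\exp[-n\{D(f)-\delta-\rho_n\}]$ with respect to $\Pi$, and define
$$
\mu_n=\int D\,dQ_n,\qquad c_n=\int\log\frac{dQ_n}{d\Pi}\,dQ_n,\qquad g_n(x)=\int\log\frac{f_0(x)}{f(x)}\,Q_n(df).
$$
Then $c_n=n(\delta+\rho_n-\mu_n)\ge0$, and so $\delta\le\mu_n\le\delta+\rho_n$. It follows that
$$
c_n+m(\mu_n-\delta)\le m\rho_n\qquad(m\ge n).\tag{3}
$$
Because $\mathrm E|\log(f_0/f)(X_1)|\le D(f)+2$, the variable $g_n(X_1)$ is integrable with mean $\mu_n$. Jensen's inequality gives $\mathrm E e^{-g_n(X_1)}\le1$ and
$$
Z_{n,m}:=\log I_m+\sum_{i=1}^m g_n(X_i)+c_n\ge0.\tag{4}
$$
In particular, $\log I_m$ is integrable. We have $\mathrm E\{\log(I_m/I_{m-1})\mid\mathcal F_{m-1}\}=-D_{m-1}$, and therefore
$$
\mathrm E\log I_m=-md_m,\qquad \mathrm EZ_{n,m}=c_n+m(\mu_n-d_m).
$$
Applying the strong law to (4) and then letting $n\to\infty$ gives the familiar bound (cf. Barron, Schervish, and Wasserman 1999)
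$$
\liminf_m m^{-1}\log I_m\ge-\delta\quad\text{a.s.}\tag{5}
$$

The next lemma collects what we need about symmetry. Its ingredients are known. The covariance bound comes from the Hoeffding decomposition, as in Dembo, Kagan, and Shepp (2001). Part (d) applies an inequality of Han (1978) to a conditioned law, a device used with Shearer's inequality by Gavinsky, Lovett, Saks, and Srinivasan (2015).

**Lemma 1.** *Let $A_n\in\mathcal F_n$ be symmetric events.*

(a) *If $n_{k+1}\ge2n_k$ and $\sum_kP(A_{n_k})=\infty$, then a.s. infinitely many $A_{n_k}$ occur. If $\sum_nP(A_n)/n=\infty$, then a.s. infinitely many $A_n$ occur.*

(b) *If $P(A_n)\to0$, then $(\log N)^{-1}\sum_{n\le N}n^{-1}1_{A_n}\to0$ a.s.*

(c) *Let $H_n\in\mathcal F_n$ be events, not necessarily symmetric, that a.s. occur for all large $n$. There are $s_n\in[0,1]$ with $\sum s_n/n<\infty$ such that $P(A)\le2P(A\cap H_n)+s_n$ for every symmetric $A\in\mathcal F_n$.*

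(d) *Let $m\le N$ and $A\in\mathcal F_m$, and let $C\in\mathcal F_N$ be symmetric with $P(C)>0$. If $P(A\mid C)\ge\theta>0$, then $P(C)\le\{2P(A)^\theta\}^{N/m}$.*

**Proof.** Let $U$ be a bounded symmetric function of $X_1,\ldots,X_N$, and let $m\le N$. The Hoeffding decomposition gives
$$
\operatorname{var}U=\sum_{j\ge1}\binom Nj\sigma_j^2,\qquad\operatorname{var}\mathrm E(U\mid\mathcal F_m)=\sum_{j\ge1}\binom mj\sigma_j^2\le\frac mN\operatorname{var}U.
$$
Consequently,
$$
|\operatorname{cov}(1_{A_m},1_{A_N})|\le(m/N)^{1/2}\{P(A_m)+P(A_N)\}/2.\tag{6}
$$

For (a), inequality (6) shows that the variance of $\sum_{k\le K}1_{A_{n_k}}$ is at most six times its mean. By Chebyshev's inequality the sum tends to infinity in probability, and hence a.s., because it is monotone. For the second assertion, maximize $P(A_n)$ over each block $[2^k,2^{k+1})$. The maxima have a divergent sum over either the even blocks or the odd blocks.

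For (b), the sum has mean $o(\log N)$ and, by (6), variance $O(\log N)$. Chebyshev's inequality and the Borel–Cantelli lemma give the result along $N=\lfloor e^{j^2}\rfloor$. Monotonicity of the sum extends it to all $N$.

For (c), let $T_n$ be the average of $1_{H_n}$ over permutations of $X_1,\ldots,X_n$. Then $T_n=P(H_n\mid\mathcal E_n)$, where $\mathcal E_n$ is the decreasing $\sigma$-field of events invariant under these permutations. For $n\ge J$,
$$
1-T_n\le P\Big(\bigcup_{j\ge J}H_j^c\,\Big|\,\mathcal E_n\Big).
$$
By reverse martingale convergence and the Hewitt–Savage law, the right side tends a.s. to $P(\bigcup_{j\ge J}H_j^c)$. Letting $J\to\infty$ shows that $T_n\to1$ a.s. By (a), $s_n=P(T_n<1/2)$ satisfies $\sum s_n/n<\infty$. Finally, $P(A)\le2\mathrm E(1_AT_n)+s_n=2P(A\cap H_n)+s_n$.

For (d), let $e_j$ be the Kullback–Leibler divergence of the law of $(X_1,\ldots,X_j)$ given $C$ from its unconditional law. The conditional law is exchangeable up to time $N$. The chain rule and convexity therefore show that $e_j-e_{j-1}$ is nondecreasing for $j\le N$, and so $e_m/m\le e_N/N$. Now $e_N=-\log P(C)$, while reduction to the partition $\{A,A^c\}$ gives $e_m\ge-\theta\log P(A)-\log2$. ∎

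We shall also use the following selection. If $w_n\ge0$, $\sum w_n/n<\infty$, and $\lambda>1$, then minimizing $w_n$ over blocks produces integers $m_k$, defined for large $k$, with
$$
\lambda^k\le m_k<\lambda^{k+1},\qquad\sum_kw_{m_k}<\infty.\tag{7}
$$

**Theorem 1.** *Let $b>0$ and $\pi_n(b)=P(I_n\ge e^{-nb})$.*

(a) *If $\sum_n\pi_n(b)/n=\infty$, then $\limsup n^{-1}\log I_n\ge-b$ a.s.*

(b) *If $p\ge1$ and $\sum_n\pi_n(b)^p/n<\infty$, then $\limsup n^{-1}\log I_n\le-b/p$ a.s.*

*Consequently, $n^{-1}\log I_n\to-\delta$ a.s. if and only if $\sum_n\pi_n(b)^p/n<\infty$ for all $0<b<\delta$ and all $p>1$. In that case the series also converges for $p=1$.*

**Proof.** Part (a) is an instance of Lemma 1(a). For (b), fix $\lambda>1$, $r>p$, and $0<c<b$, and put $\theta=p/r$. Choose $m_k$ by (7) with $w_n=\pi_n(b)^p$. Let $N_k=\lceil rm_k\rceil$, and set
$$
A=\{I_{m_k}\ge e^{-bm_k}\},\qquad C=\{I_{N_k}\ge e^{-cm_k}\}.
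$$
By the supermartingale property,
$$
P(C\cap A^c)\le e^{cm_k}\mathrm E(I_{N_k}1_{A^c})\le e^{cm_k}\mathrm E(I_{m_k}1_{A^c})\le e^{-(b-c)m_k}.
$$
Thus either $P(C)\le e^{-(b-c)m_k}/(1-\theta)$, or $P(A\mid C)\ge\theta$ and Lemma 1(d) applies. For large $k$ we have $2P(A)^\theta\le1$, so in both cases
$$
P(C)\le\frac{e^{-(b-c)m_k}}{1-\theta}+2^r\pi_{m_k}(b)^p.
$$
This bound is summable, and so $\log I_{N_k}<-cm_k$ for all large $k$, a.s. If $N_k\le n\le N_{k+1}$, then $n\le r\lambda^2m_k+1$, and (2) gives $\log I_n\le-cm_k+2\log n$. Hence $\limsup n^{-1}\log I_n\le-c/(r\lambda^2)$ a.s. Let $c\uparrow b$, $r\downarrow p$, and $\lambda\downarrow1$.

The final assertions follow from (a), (b), and (5). When $\delta=0$, use (5) and the boundedness of $I_n$. ∎

For $p=1$ the test has the form of Spitzer's (1956) criterion for sums. The point of (b) is that it gives information when the probabilities $\pi_n(b)$ are too large for the Borel–Cantelli lemma to apply along geometric subsequences.

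## 3. BAYES FACTORS

In place of (W1) we use
$$
\liminf_nd_n\ge\delta.\tag{M}
$$
By Fatou's lemma, (W1) implies (M).

We say that a deterministic sequence $u_n\in[0,1]$ *controls* $\Pi$ if at least one of the following holds.

**(V)** $\min(v_n,1)\le u_n$ for all large $n$.

**(R)** The sequence $nu_n$ is eventually nondecreasing and tends to infinity, $\rho_n\le u_n$ for all large $n$, and either

- **(R1)** $d_n\ge\delta-u_n$ for all large $n$, or
- **(R2)** a.s., $\bar D_n\ge\delta-u_n$ for all large $n$.

Condition (R) involves no variances. The *index* of the sequence is
$$
a=\sup\Big\{t\in(0,1]:\sum_nu_n^{1/t}/n<\infty\Big\},\qquad\sup\emptyset=0.
$$
For example, $u_n=(\log n)^{-a+o(1)}$ has index $a$ when $0<a\le1$. Condition (W2) implies $\sum v_n/n<\infty$, and so it yields a controlling sequence of index 1.

**Theorem 2.**

(a) *For any prior with $\delta<\infty$, the following are equivalent: condition (M); $n^{-1}\log I_n\to-\delta$ in probability; $n^{-1}\log I_n\to-\delta$ in $L^1$.*

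(b) *If $\Pi_1$ and $\Pi_2$ satisfy (M), then $n^{-1}\log B_n\to\delta_2-\delta_1$ in $L^1$. Moreover, for each $\varepsilon>0$, the set of $n$ with $|n^{-1}\log B_n-\delta_2+\delta_1|>\varepsilon$ a.s. has logarithmic density zero.*

(c) *If $\Pi$ satisfies (M) and is controlled by a sequence of index $a$, then*
$$
\limsup_nn^{-1}\log I_n\le-a\delta\quad\text{a.s.}
$$
*If $\Pi_1$ and $\Pi_2$ satisfy these conditions with indices $a_1$ and $a_2$, then a.s.*
$$
a_2\delta_2-\delta_1\le\liminf_n\frac{\log B_n}{n}\le\limsup_n\frac{\log B_n}{n}\le\delta_2-a_1\delta_1.\tag{8}
$$
*In particular, $n^{-1}\log B_n\to\delta_2-\delta_1$ a.s. when $a_1=a_2=1$.*

The proof under (R) needs a lower tail bound for sums of the variables $g_n(X_i)$, whose variance may be infinite. The following lemma derives one from an upper tail bound. Its first step is the iteration of Hoffmann-Jørgensen (1974).

**Lemma 2.** *Let $\xi_1,\xi_2,\ldots$ be independent and identically distributed with $\mathrm Ee^{-\xi_1}\le1$. Suppose that $K\ge1$, $2\le L\le n$, and $P(\sum_{i\le n}\xi_i^+\ge Kn)\le e^{-L}$. Put $\zeta_i=\min(\xi_i,Kn)$. Then for $m\ge1$ and $0<\eta\le1$,*
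$$
P\Big\{\sum_{i\le m}\xi_i\le m(\mathrm E\zeta_1-\eta)\Big\}\le\exp\Big(-\frac{\eta^2Lm}{134K^2n}\Big).
$$

**Proof.** Divide the sequence $\zeta_i^+$ into consecutive blocks, ending each block as soon as its sum reaches $Kn$. Each completed block has sum less than $2Kn$. If $T=\sum_{i\le n}\zeta_i^+\ge2kKn$, then each of the first $k$ blocks has length at most $n$. By the strong Markov property, $P(T\ge2kKn)\le e^{-kL}$.

With $t=L/(4Kn)$ it follows that
$$
\mathrm Ee^{tT}\le\sum_{k\ge0}e^{(k+1)L/2}e^{-kL}\le e^L.
$$
Therefore $1+t^2\mathrm E(\zeta_1^+)^2/2\le e^{L/n}\le1+2L/n$, which gives $\mathrm E(\zeta_1^+)^2\le64K^2n/L$.

Now use $e^{-y}\le1-y+y^2e^{y^-}/2$, together with $x^2e^{x/2}\le3e^x$ for $x\ge0$. For $0\le s\le1/2$ these give
$$
\mathrm Ee^{-s\zeta_1}\le\exp(-s\mathrm E\zeta_1+s^2\sigma^2/2),\qquad\sigma^2=67K^2n/L.
$$
Since $\xi_i\ge\zeta_i$, Chernoff's bound with $s=\eta/\sigma^2$ completes the proof. ∎

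**Proof of Theorem 2.** For fixed $n$, write
$$
\frac{\log I_m}{m}+\delta=\frac{Z_{n,m}-c_n}{m}-\Big\{\frac1m\sum_{i\le m}g_n(X_i)-\delta\Big\}.
$$
Assume (M). Since $Z_{n,m}\ge0$, the law of large numbers in $L^1$ gives
$$
\limsup_m\mathrm E|m^{-1}\log I_m+\delta|\le2(\mu_n-\delta)\le2\rho_n.
$$
Letting $n\to\infty$ proves convergence in $L^1$. Conversely, suppose that convergence holds in probability. Fatou's lemma, applied to $(I_m-\log I_m)/m\ge0$, gives (M). This proves (a), and (b) follows from (a) and Lemma 1(b).

For (c), we may assume that $a>0$ and $\delta>0$, because $I_n$ is bounded a.s. Fix $p\ge1$ with $\sum u_n^p/n<\infty$. We show that
$$
\sum_m\pi_m(b)^p/m<\infty\qquad(0<b<\delta).\tag{9}
$$
Theorem 1 then gives the upper bound $-\delta/p$, and we let $1/p\uparrow a$. Combining the result with (5) gives (8).

Suppose first that (V) holds. The inequality of Efron and Stein (1981), in the form of Steele (1986), states that $\operatorname{var}U\le\sum_i\mathrm E\operatorname{var}(U\mid X_j,\ j\ne i)$ for a square integrable function $U$ of $X_1,\ldots,X_m$. It extends to integrable $U$ by truncation. For $U=\log I_m$ the $m$ terms are equal by symmetry, and the last one is $mv_m$. Hence
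$$
\operatorname{var}(m^{-1}\log I_m)\le v_m.\tag{10}
$$
By (M) and Chebyshev's inequality, $\pi_m(b)\le\min\{1,4v_m/(\delta-b)^2\}$ for large $m$. This proves (9).

Now suppose that (R) holds. We proceed in three steps.

*Step 1.* There are $s_m\in[0,1]$ with $\sum s_m/m<\infty$ such that, for all large $m$, all $n\le m$, and all $\eta>0$,
$$
P(Z_{n,m}\ge\eta m)\le2(\rho_n+u_m)/\eta+s_m.\tag{11}
$$
Under (R1), inequality (3) gives $\mathrm EZ_{n,m}\le m(\rho_n+u_m)$, and Markov's inequality suffices.

Under (R2), define
$$
H_m=\{j(\delta-\bar D_j)\le mu_m\text{ for all }1\le j\le m\}.
$$
Because $mu_m$ eventually increases to infinity, $H_m$ occurs for all large $m$ a.s. Let $\sigma$ be the first $j\in\{0,\ldots,m-1\}$ for which $(j+1)(\delta-\bar D_{j+1})>mu_m$, and let $\sigma=m$ if there is none. This is a stopping time, since $\bar D_{j+1}$ is $\mathcal F_j$-measurable.

The process $Z_{n,j}-j(\mu_n-\bar D_j)$ is a martingale in $j$, starting from $c_n$. Optional stopping and (3) give
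$$
\mathrm EZ_{n,\sigma}\le c_n+m(\mu_n-\delta)+mu_m\le m(\rho_n+u_m).
$$
On $H_m$ we have $\sigma=m$, so $P(\{Z_{n,m}\ge\eta m\}\cap H_m)\le(\rho_n+u_m)/\eta$. The event $\{Z_{n,m}\ge\eta m\}$ is symmetric, and Lemma 1(c) gives (11).

*Step 2.* Put $K=\delta+4$, $T_n=\sum_{i\le n}g_n^+(X_i)$, and $U_n=\sum_{i\le n}g_n^-(X_i)$. Then
$$
T_n\le Z_{n,n}-\log I_n+U_n,\qquad\mathrm Ee^{U_n}\le2^n.
$$
It follows that $P(T_n\ge Kn)\le q_n$, where
$$
q_n=P(Z_{n,n}\ge n)+P\{\log I_n\le-(\delta+1)n\}+e^{-n}.
$$
By (M), $\mathrm EZ_{n,n}=n(\delta+\rho_n-d_n)=o(n)$. Together with (5), this shows that $q_n\to0$.

We also have $\sum q_n^p/n<\infty$. For the first term of $q_n$ this follows from (11), and for the second from (5) and Lemma 1(a).

Finally, by part (a),
$$
\mathrm E\{g_n(X_1)-Kn\}^+\le\frac{\mathrm E(T_n-Kn)^+}{n}\le\frac{\mathrm EZ_{n,n}}n+\mathrm E\Big|\frac{\log I_n}n+\delta\Big|+\mathrm E\Big(\frac{U_n}n-4\Big)^+\to0.
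$$
Thus $\mathrm E\min\{g_n(X_1),Kn\}\ge\delta-o(1)$.

*Step 3.* Fix $0<\eta<\min(1,\delta/3)$ and an integer $r\ge268K^2/\eta^2$. For large $m$ take $n=\lceil m/r\rceil$, so that $r/2\le m/n\le r$. Lemma 2, with $\xi_i=g_n(X_i)$ and $L=-\log q_n$, gives
$$
P\Big\{\sum_{i\le m}g_n(X_i)\le m(\delta-2\eta)\Big\}\le q_n.
$$
Also $\rho_n\le u_n\le ru_m$, because $nu_n\le mu_m$. Since $\log I_m\le Z_{n,m}-\sum_{i\le m}g_n(X_i)$, inequality (11) yields
$$
\pi_m(\delta-3\eta)\le2(r+1)u_m/\eta+s_m+q_{\lceil m/r\rceil}.
$$
The $p$th power of each term, divided by $m$, is summable. As $\eta$ can be arbitrarily small, (9) follows. ∎

The theorem of WDL is the special case in which (M) is obtained from (W1) and (V) from (W2). The following case has no variance condition.

**Corollary 1.** *Suppose that for each of the two priors there is a constant $C>0$ such that*
$$
\Pi\{D\le\delta+\varepsilon\}\ge\exp(-e^{C/\varepsilon})\quad\text{for all small }\varepsilon>0,
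$$
*and a.s. $D_n\ge\delta-C/\log n$ for all large $n$. Then $n^{-1}\log B_n\to\delta_2-\delta_1$ a.s.*

**Proof.** Take $\varepsilon=2C/\log n$ in (1). Then (R), in the form (R2), holds with $u_n=\min(1,3C/\log n)$, which has index 1. Condition (M) follows from (W1). ∎

The prior mass requirement here is very weak, since it allows doubly exponential decay. For model selection alone, still less is needed. Suppose that $\delta_1=0$ and $\delta_2>0$, and that $\Pi_2$ satisfies (M) with a controlling sequence of any positive index. Then (5) and Theorem 2(c) show that $B_n\to\infty$ exponentially fast a.s.

Condition (M) can fail, because a mixture may predict better than each of its components (see Grünwald and van Ommen 2017). The variance condition then still determines the extreme limit points.

**Theorem 3.** *If $\sum_n\min(v_n,1)/n<\infty$, and in particular if (W2) holds, then a.s.*
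$$
\limsup_nn^{-1}\log I_n=-\liminf_nd_n,\qquad\liminf_nn^{-1}\log I_n=-\limsup_nd_n.
$$

**Proof.** Fix $\lambda>1$ and choose $m_k$ by (7) with $w_n=\min(v_n,1)$. By (10) and the Borel–Cantelli lemma, $m_k^{-1}\log I_{m_k}+d_{m_k}\to0$ a.s.

The sequence $d_n$ is nonnegative and bounded, and $nd_n$ is nondecreasing. By (2), $-\log I_n$ is nondecreasing up to an error $2\log n$. Hence, for $m_k\le n\le m_{k+1}$, both $d_n$ and $-n^{-1}\log I_n$ lie between $\lambda^{-2}d_{m_k}-o(1)$ and $\lambda^2d_{m_{k+1}}+o(1)$. Their lower limits therefore agree within a factor $\lambda^2$, and so do their upper limits. Let $\lambda\downarrow1$. ∎

## 4. ILLUSTRATIONS

We give three examples. The first two concern the scope of the conditions, and the third shows that Theorem 2 is sharp.

**Example 1.** Each of (W1) and (W2) can fail in an elementary model covered by Theorem 2.

Let $f_0$ be $N(0,1)$, and let $\Pi$ give equal mass to $N(-1,1)$ and $N(1,1)$. Then $\delta=1/2$, $\rho_n=0$, and $I_n=e^{-n/2}\cosh(\sum_{i\le n}X_i)$. The sum returns to $[-1,1]$ infinitely often. At those times the posterior weights are bounded away from zero, and strict convexity keeps $D_n$ below $\delta$ by a fixed amount. Thus (W1) fails. However, $d_n\ge\delta-n^{-1/2}$, so (R1) holds with $u_n=n^{-1/2}$.

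Next let $f_0$ be the $t_3$ density scaled to have variance 1, and use the model $N(\theta,1)$ with a standard normal prior on $\theta$. Every predictive density is normal, and $N(0,1)$ minimizes $D$ among all normal densities. Hence $D_n\ge\delta$, and $\rho_n=O(n^{-1}\log n)$. Again (R) holds with $u_n=n^{-1/2}$, although every term of (W2) is infinite.

**Example 2.** Let $\Pi$ be a Dirichlet process mixture with fixed total mass $\alpha$. Assume that $\delta<\infty$ and $\int f_0\log^2(f_0/\hat f_0)<\infty$, where $\hat f_0$ is the prior predictive density. The Pólya urn representation gives $\hat f_n\ge\alpha\hat f_0/(\alpha+n)$, which bounds the negative part of $\log(I_n/I_{n-1})$. The positive part has second moment at most 2, because $\mathrm E(I_n/I_{n-1})\le1$. Therefore $v_n=O(n^{-1}\log^2n)$.

By Theorem 3, $n^{-1}\log I_n$ converges a.s. exactly when $d_n$ converges, and the limit is then $-\lim d_n$. No entropy condition on the kernel is required.

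**Example 3.** Let $f_0$ be uniform on $[0,1]$. We prove the following by construction.

**Theorem 4.** *Fix $\delta>0$.*

(a) *Let $0<a<1$, and let $u_n=(\log n)^{-a}(\log\log n)^4$ for large $n$, a sequence of index $a$. There are priors $\Pi$ and $\Pi'$, each with minimal divergence $\delta$, that satisfy (M), (V), and both forms of (R) with this sequence. For each of them,*
$$
\liminf_nn^{-1}\log I_n=-\delta,\qquad\limsup_nn^{-1}\log I_n=-a\delta\quad\text{a.s.}
$$
*For $\Pi$ we have $\rho_n=(\log2)/n$. For $\Pi'$ we have $D_n\ge\delta$ for all large $n$, a.s.*

(b) *There are priors with $\delta_1=0$ and $\delta_2=\delta$ such that both satisfy (W1), $\Pi_1$ satisfies (W2), and $\liminf B_n=0$ a.s.*

**Proof.** For $s\ge0$ and $0\le t<1$, let $f_{s,t}$ equal $0$ on $[0,t)$ and $e^{-s}$ on $[t,1]$, with the remaining mass spread uniformly over $(1,2]$. Then $D(f_{s,0})=s$, and $D(f_{s,t})=\infty$ for $t>0$.

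For $k\ge2$ put $\tau_k=\delta/k!$ and $t_k=1-e^{-\tau_k}$. Take $\varepsilon_k=k^{-a}$ for part (a), and $\varepsilon_k=\{\log(k+1)\}^{-2}$ for part (b). The prior $\Pi$ selects $f_{\delta,0}$ with probability $1/2$. With probability $2^{-k}$ it selects $f_{\delta-\tau_kJ_k,\,t_k}$, where $J_k$ is binomial with parameters $k!$ and $\varepsilon_k$. Its minimal divergence is $\delta$, and $\rho_n=(\log2)/n$.

Let $\kappa_n$ be the least $k\ge2$ with $t_k\le\min_{i\le n}X_i$. Then $\kappa_n\to\infty$ a.s., and $P(\kappa_n\le k)=e^{-n\tau_k}$. We have $I_n=e^{-n\delta}\Lambda_n$, where
$$
\Lambda_n=\frac12+\sum_{k\ge\kappa_n}2^{-k}e^{G_k(n)},\qquad G_k(x)=\frac\delta{\tau_k}\log(1-\varepsilon_k+\varepsilon_ke^{x\tau_k}).
$$
Here $G_k(0)=0$ and
$$
G_k'(x)=\frac{\delta}{1+(\varepsilon_k^{-1}-1)e^{-x\tau_k}}=\delta\{1-(1-\varepsilon_k)e^{-\tau_kG_k(x)/\delta}\}.
$$
For $x\ge0$, it follows that $G_k(x)$ is nonincreasing in $k$ and that
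$$
0\le G_k'(x)\le\min\{\delta,\ \delta\varepsilon_ke^{x\tau_k},\ \delta\varepsilon_k+\tau_kG_k(x)\}.\tag{12}
$$

*Large values.* Put $n_k=\lfloor\tau_k^{-1}\log k\rfloor$, so that $P(\kappa_{n_k}\le k)\ge1/k$. By Lemma 1(a), $\kappa_{n_k}\le k$ for infinitely many $k$, a.s. This reflects the iterated logarithm law for sample minima (Robbins and Siegmund 1972). For such $k$,
$$
\log I_{n_k}\ge-k\log2-\frac{\delta}{\tau_k}\log\frac1{\varepsilon_k}=-\{1+o(1)\}\,\delta n_k\frac{\log(1/\varepsilon_k)}{\log k}.\tag{13}
$$

*Predictive divergences.* The probability that $\kappa_n\le k$ at $n=\lceil2\tau_k^{-1}\log k\rceil$ is at most $k^{-2}$. Hence a.s., for all large $n$, the index $k=\kappa_n$ satisfies $n\tau_k\le2\log k$. For large $n$ this implies $k\ge\log n/\log\log n$ and $(n+1)\tau_{k+1}\le1$.

Fix such an $n$, and put $h(x)=\frac12+\sum_{j>k}2^{-j}e^{G_j(x)}$. By (12), $0\le(\log h)'\le e\delta\varepsilon_k$ on $[0,n+1]$. Therefore $c=\log h(n)+k\log2$ satisfies
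$$
0\le c\le e\delta\varepsilon_kn+k\log2.
$$
With $\psi(y)=\log(1+e^y)$, we have $\log\Lambda_n=\log h(n)+\psi(G_k(n)-c)$.

With conditional probability $e^{-\tau_k}$ the next observation is at least $t_k$, and then $\log\Lambda_{n+1}\le\log h(n+1)+\psi(G_k(n+1)-c)$. Otherwise $\Lambda_{n+1}\le h(n+1)$. Since $\delta-D_n=\mathrm E\{\log(\Lambda_{n+1}/\Lambda_n)\mid\mathcal F_n\}$, we obtain
$$
\delta-D_n\le e\delta\varepsilon_k+e^{-\tau_k}\psi(G_k(n+1)-c)-\psi(G_k(n)-c).
$$
By (12) and the inequalities $\psi'\le1$ and $\psi(y)\ge y$, the derivative of $e^{-x\tau_k}\psi(G_k(n+x)-c)$ is at most $\delta\varepsilon_k+\tau_kc$ on $[0,1]$. Thus, for a constant $C$, a.s. for all large $n$,
$$
\delta-D_n\le C\varepsilon_{\kappa_n}\log\kappa_n.\tag{14}
$$
The right side tends to zero for both choices of $\varepsilon_k$, so (W1) and (M) hold. In part (a) it is $O\{(\log n)^{-a}(\log\log n)^2\}$, which gives (R2).

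*Means and variances in part (a).* Write $\kappa=\kappa_n$ and
$$
\Theta_n=n^{-1}\mathrm E\{(1+n\tau_\kappa)G_\kappa(n)\}.
$$
Since $1/2\le\Lambda_n\le e^{G_\kappa(n)}$, we have $\delta-d_n\le\Theta_n$.

The increment $\log(\Lambda_{n+1}/\Lambda_n)$ lies in $[0,\delta]$ unless $X_{n+1}<t_\kappa$, an event of conditional probability at most $\tau_\kappa$. It always lies in $[-\log2-G_\kappa(n),\delta]$. As $G_\kappa(n)\le\delta n$, we get $v_{n+1}\le O(1/n)+2\delta\Theta_n$.

Let $\ell$ be the least $k$ with $n\tau_k\le1$. For large $n$, $\ell\ge\log n/\log\log n$. We bound $\Theta_n$ by splitting into three cases and using (12).

- The event $\kappa\ge\ell$ contributes at most $2e\delta\varepsilon_\ell$.
- For $k=\ell-1$ we have $n\tau_k>1$, $P(\kappa=k)\le e^{-n\tau_k}$, and $G_k(n)\le\delta\varepsilon_ke^{n\tau_k}/\tau_k$. This value contributes at most $2\delta\varepsilon_{\ell-1}$.
- For $k\le\ell-2$ the numbers $n\tau_k$ exceed $\ell-1$ and are at least one apart. These values contribute at most $\delta\sum_{k\le\ell-2}(1+n\tau_k)e^{-n\tau_k}=O(\ell e^{-\ell})$.

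Hence $\Theta_n=O\{(\log n)^{-a}\log\log n\}$, which gives (V) and (R1).

Now (13) and Theorem 2(c) show that the upper limit of $n^{-1}\log I_n$ is $-a\delta$. The lower limit is $-\delta$, by (5) and Theorem 2(a).

*The prior $\Pi'$.* Given a sequence $\beta_j\downarrow0$, let $S=\sum_{j\ge1}2^{-j}N_j$, where the $N_j$ are independent Poisson variables with means $2^j(\beta_j-\beta_{j+1})$. The function $\Phi(x)=-\log\mathrm Ee^{-xS}$ has the decreasing derivative
$$
\Phi'(x)=\sum_j(\beta_j-\beta_{j+1})e^{-x2^{-j}}.
$$
For $x>1$ and $J=\lceil\log_2x\rceil$, splitting the sum gives
$$
e^{-1}\beta_J\le\Phi'(x)\le\beta_1e^{-\sqrt x}+\beta_{\lceil J/2\rceil}.\tag{15}
$$
In particular $\Phi(x)/x\to0$, so $S$ has essential infimum zero.

Take $\beta_j=j^{-a}(\log j)^3$ for large $j$. Then $\Phi'(n)$ and $\Phi(n)/n$ are of exact order $(\log n)^{-a}(\log\log n)^3$. Define $\Pi'$ by drawing $f_{s,t}$ from $\Pi$, drawing $S$ independently, and returning $f_{s+S,t}$.

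This change multiplies $I_n$ by $e^{-\Phi(n)}$. It leaves $\delta$, $v_n$, and the limit points of $n^{-1}\log I_n$ unchanged. It adds $\Phi(n)/n$ to $\rho_n$, and it adds $\Phi(n+1)-\Phi(n)$ to $D_n$. The last amount eventually exceeds the bound in (14). This completes part (a).

*Part (b).* Let $\Pi_2$ be the prior $\Pi$ with $\varepsilon_k=\{\log(k+1)\}^{-2}$. Let $\Pi_1$ be the law of $f_{S,0}$, where now $\beta_j=\{\log(j+1)\}^{-1/2}$. Then $\delta_1=0$, and $I_{1n}=e^{-\Phi(n)}$ is deterministic, so $\Pi_1$ satisfies (W1) and (W2).

We have $\Phi(n)\ge n\Phi'(n)$ and $\log\log n_k\sim\log k$. By (13) and (15), there are constants $C,C'>0$ such that a.s., for infinitely many $k$,
$$
\frac{\log B_{n_k}}{n_k}\le-\frac{C'}{(\log k)^{1/2}}+\frac{C\log\log k}{\log k}.
$$
Along these $k$, $B_{n_k}\to0$. ∎

For the Bayes factor, take $\Pi_1$ to be the point mass at $f_{\delta_1,0}$ and $\Pi_2=\Pi'$. Then $\liminf n^{-1}\log B_n=a\delta_2-\delta_1$ a.s., which is the lower bound in (8). Exchanging the two priors attains the upper bound. If $a\delta_2<\delta_1<\delta_2$, then both priors satisfy (W1), and yet the Bayes factor favors the worse model by an exponentially large factor infinitely often.

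## 5. DISCUSSION

The two hypotheses of WDL play different roles. The predictive hypothesis, in the averaged form (M), decides whether $-\delta$ is the limit in probability. Given (M), the variance hypothesis serves only to exclude excursions on a set of sample sizes of logarithmic density zero. Theorems 2 and 4 give the largest possible height of these excursions in terms of the index. In particular, $1/\log n$ cannot be replaced by $(\log n)^{-a}$ with $a<1$ in the variance bound, in the predictive bound, or in the bound on $\rho_n$.

Example 3 also bears on conditions that require uniform convergence of $n^{-1}\log\prod_i(f/f_0)(X_i)$ only where $D(f)<\infty$. This is how the sieve assumption is stated by Chatterjee et al. (2020). Under our prior $\Pi$, that part of the model consists of one density, so the requirement holds with the whole model as the sieve. Nevertheless $n^{-1}\log I_n$ does not converge a.s. Some control of the densities with infinite divergence is therefore needed. Mildner (2026) gives a counterexample to a different statement, the contraction rate theorem of Shalizi (2009).

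Our results are confined to independent and identically distributed data and to finite $\delta$. Condition (M), like (W1), concerns the predictive densities and may be hard to verify in a particular nonconvex model. Theorem 2(a) shows, however, that every set of conditions guaranteeing the limit $-\delta$ must imply it.
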